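# A Change of the Terminal Cost Does Not Suffice for Irregular Stochastic LQ Control on a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu solve an irregular linear quadratic (LQ) problem by changing its terminal cost into a regular one and imposing a terminal constraint. For stochastic systems they prove that this is sufficient for solvability. We show that, with the initial time fixed, it is not necessary. Our example has constant coefficients, a nonnegative terminal cost, no running cost and no control in the diffusion. It meets their standing assumptions and has an optimal control for every initial state. Yet no change of the cost at finitely or countably many instants works: the cost must be changed throughout an interval.

We also show that, with constant coefficients, nonnegative weights and one Brownian motion, the optimal cost can jump at a positive horizon. The least state dimension for this is three. For every $N$ there is such a system whose jumps, within a bounded range of horizons, include a set of order type $\omega^N$.

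## I. Introduction

When the control weight of an LQ problem is singular, an optimal control may fail to exist, or it may exist and be missed by the Riccati equation. For deterministic time-invariant systems, geometric theory explains both effects [4]–[6]. For stochastic systems, noise can act as an additional control weight [7], and the Riccati equation carries a range condition [8]. Sun, Li and Yong [9] separated open-loop from closed-loop solvability and gave a solvable problem whose optimal cost jumps at the terminal time. Feedback representations for such problems are studied in [10].

Zhang and Xu [1], continuing [2], [3], place the whole irregularity at the terminal time. Their deterministic theorem says that the problem is solvable exactly when some change $P_1(T)$ of the terminal weight makes it regular and a minimizer of the changed cost achieves $P_1(T)x(T)=0$. Their stochastic theorem gives sufficiency only.

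Recently, Zhang, Yang and Meng [11] proved that the value matrix solves a Riccati equation with an additional matrix measure. In these terms, the method of [1] uses one atom at the terminal time. The measure can be more complicated, but the constant-coefficient example that opens [11] has no optimal control from any nonzero state. It is natural to hope that time invariance and solvability together reduce the measure to a terminal atom. In support of this hope, null controllability of a time-invariant stochastic system does not depend on the horizon [12].

We show that this hope fails when the initial time is fixed.

- Theorem 1 gives a time-invariant problem that satisfies the assumptions of [1, Theorem 2] and is solvable for every initial state on every horizon longer than one. Every successful change of its cost has a nonzero absolutely continuous part.
- Theorem 2 shows that the optimal cost of a time-invariant problem with nonnegative weights and scalar noise can jump before the terminal time in dimension three, and cannot do so in lower dimension.
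- Theorem 3 shows that, in higher dimensions, such jumps can accumulate to any finite order. This resembles the iterated Fuller phenomenon of time-optimal control [14], although here the system is linear and unconstrained.

We know of no earlier time-invariant examples of these kinds. The stronger hypothesis of solvability at all initial times simultaneously is not treated here.

Section II gives the counterexample, Section III studies the jumps, and Section IV concludes. Three proofs are placed in the Appendix.

*Notation.* $M'$ is the transpose and $M^\dagger$ the Moore–Penrose inverse of $M$. For a random vector, $\|X\|=(E|X|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line.

## II. A Solvable Problem for Which No Terminal Change Works

Let $w$ be a scalar Brownian motion with filtration $\mathcal F_t$. Consider
$$dx=(Ax+Bu)\,dt+(\bar Ax+\bar Bu)\,dw,\qquad x(t_0)=x_0\in\mathbb R^n,\tag{1}$$
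$$J(t_0,x_0;u)=E\int_{t_0}^T(x'Qx+u'Ru)\,dt+Ex'(T)Hx(T).\tag{2}$$
All matrices in (1) and (2) are constant, and $Q,R,H\ge0$. Admissible controls are adapted and satisfy $E\int|u|^2dt<\infty$.

**Problem 1.** Given $t_0<T$, find for every $x_0$ an admissible control that minimizes (2).

When this is possible, the problem is *solvable at $t_0$*. In any case the optimal cost $\inf_uJ$ equals $x_0'\Pi(t_0)x_0$ for a *value matrix* $\Pi(t_0)\ge0$.

### A. What is a change of the cost?

Write
$$\mathcal LP=A'P+PA+\bar A'P\bar A,\qquad \Upsilon=R+\bar B'P\bar B,\qquad \Gamma=B'P+\bar B'P\bar A.$$
The cost is *regular* if the Riccati equation
$$\dot P+\mathcal LP+Q-\Gamma'\Upsilon^\dagger\Gamma=0,\qquad P(T)=H,\tag{3}$$
has a solution with
$$\operatorname{Range}\Gamma\subseteq\operatorname{Range}\Upsilon.\tag{4}$$
The condition of [1] asks for a symmetric $P_1(T)$ such that the cost with terminal weight $H+P_1(T)$ is regular, and such that a minimizer of that cost achieves $P_1(T)x(T)=0$. (The formula printed in [1, Theorem 2] counts $H$ twice. We follow Theorem 1 and Lemma 4 of that paper.)

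**Remark 1.** Without noise, this condition is necessary even if solvability is known at only one $t_0$. The argument is standard geometric theory; compare [4], [6].

Let $\mathcal V$ be the largest subspace of $\ker Q$ with $A\mathcal V\subseteq\mathcal V+B\ker R$. From a point of $B\ker R$ the origin can be reached at arbitrarily small cost. Solvability then provides a trajectory of zero cost, so $B\ker R\subseteq\mathcal V$. Thus $\mathcal V$ is $A$-invariant and contains the subspace $\mathcal R$ reachable with controls in $\ker R$.

Put $x'\bar Hx=\min_{v\in\mathcal R}(x+v)'H(x+v)$. The Riccati solution with terminal value $\bar H$ vanishes on $\mathcal R$, so it is regular. Controls in $\ker R$ move $x(T)$ along $\mathcal R$ at no running cost, and so they can achieve $(\bar H-H)x(T)=0$.

Our example belongs to the class
$$\bar B=0,\qquad Q=0,\qquad R=0.\tag{5}$$
Here all standing assumptions of [1] hold. The cost is convex, equation (3) is linear, and $\Upsilon=0$ has constant rank. The three identities in [1, Assumption 2] hold because $\bar B=0$.

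In this class we allow much more general changes. Let $\Lambda$ be a finite measure on $(t_0,T]$ whose values are symmetric matrices of any sign. The changed cost $J+E\int x'\Lambda(dt)x$ has the Riccati equation
$$\bar P(t)=H+\Lambda((t,T])+\int_t^T\mathcal L\bar P(s)\,ds.\tag{6}$$
We call $\Lambda$ a *successful change for $x_0$* if

1. the changed cost is regular, that is, $B'\bar P=0$ almost everywhere;
2. some admissible trajectory from $(t_0,x_0)$ makes the vector measure $\Lambda(dt)x(t)$ vanish almost surely.

The condition of [1] gives a successful change $\Lambda=P_1(T)\delta_T$. Changes at several instants, each with its own state constraint, correspond to atomic $\Lambda$.

### B. The example

Let $T=1$ and $k(t)=2-\frac52t^2$. The core of the example is the following system with inputs $\alpha,\beta$:
$$\begin{aligned}
da&=0, & d\xi&=\alpha\,dt+\beta\,dw,\\
dy&=5t\beta\,dt+Z\,dw, & dz&=5t(\beta+y)\,dt+t^6a\,dw,
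\end{aligned}\tag{7}$$
where $Z=t\alpha-k(t)\xi$. Keeping $Z=0$ gives $\xi$ the drift $k\xi/t$, which contracts just before time $0$ and expands just after it. The noise $\beta\,dw$ will therefore be harmless before time $0$ and costly afterwards.

To make the coefficients constant, put $y=\sum_{j=0}^2t^jy_j$ and $z=\sum_{j=0}^6t^jz_j$, with
$$\begin{aligned}
dy_0&=-y_1\,dt-2\xi\,dw,\\
dy_1&=(5\beta-2y_2)\,dt+\alpha\,dw,\\
dy_2&=\tfrac52\xi\,dw,\\
dz_j&=[f_j-(j+1)z_{j+1}]\,dt\quad(0\le j\le5),\qquad dz_6=a\,dw.
\end{aligned}\tag{8}$$
Here $f_1=5(\beta+y_0)$, $f_2=5y_1$, $f_3=5y_2$, and the other $f_j$ are zero. The product rule shows that $y$ and $z$ obey (7).

To remove the control from the diffusion, let $\alpha=\alpha_0$ and $\beta=\beta_0$ be states, with
$$d\alpha_j=u_j\,dt+\alpha_{j+1}\,dw,\qquad d\beta_j=u_{4+j}\,dt+\beta_{j+1}\,dw\qquad(0\le j\le3).\tag{9}$$
In (9), $\alpha_4$ means $5\alpha_2$ and $\beta_4$ means $5\beta_2$. We call the eight states in (9) the *input states*. Their coordinate vectors span $\operatorname{Range}B$.

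The state $x=(a,\xi,y_j,z_j,\alpha_j,\beta_j)$ has dimension $20$, and there are $8$ controls. The cost is
$$J=E\,[\,5\xi(1)^2+y(1)^2+z(1)^2\,].\tag{10}$$
This is a problem of class (5) with constant rational coefficients. We write $e_\xi$ and $e_\beta$ for the coordinate vectors of $\xi$ and $\beta_0$.

Put $\rho(t)=e^{5(t^2-1)/2}$ and $\nu(t)=\int_t^1s^{12}\rho(s)\,ds$. Define a symmetric matrix $K(t)$ by
$$x'K(t)x=\rho(t)(5t\xi^2+y^2+z^2)+\nu(t)a^2.$$
Then $K(1)=H$ and $KB=0$.

**Lemma 1.** For $0\le t\le1$, every admissible trajectory on $[t,1]$ with square-integrable initial state satisfies
$$Ex'(1)Hx(1)=Ex'(t)K(t)x(t)+E\int_t^1\rho\,\big[(Z+5\xi)^2+5s(\beta+y+z)^2\big]\,ds.\tag{11}$$

*Proof.* In Itô's formula for $x'Kx$ the terms in $a^2$ cancel. The remaining drift, divided by $\rho$, is
$$5t(5t\xi^2+y^2+z^2)+5\xi^2+10t\xi\alpha+5t\beta^2+10ty\beta+Z^2+10tz(\beta+y).$$
Since $10t\xi\alpha=10\xi Z+(20-25t^2)\xi^2$, this equals $(Z+5\xi)^2+5t(\beta+y+z)^2$. ∎

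The two squares vanish when
$$\alpha=-\kappa\xi,\qquad \beta=-y-z,\qquad\text{where }\kappa(t)=\frac3t+\frac{5t}2.\tag{12}$$
Let $\Phi(t,s)=\exp(-\int_s^t\kappa)$, which lies in $(0,1]$ for $0<s\le t$. The loop (12), started from $\xi=y=z=0$ at time $0$, is
$$\begin{aligned}
\xi(t)&=\int_0^t\Phi(t,s)\beta\,dw, & y(t)&=\int_0^t5s\beta\,ds-5\int_0^t\xi\,dw,\\
z(t)&=-\int_0^t5sz\,ds+a\int_0^ts^6\,dw, & \beta&=-y-z.
\end{aligned}\tag{13}$$

**Lemma 2.** System (13) has a unique adapted solution on $[0,1]$ with bounded second moments, and $\|(\xi,y,z)(t)\|=O(t^{13/2})$. The solution is a functional of the increments $w(s)-w(0)$, $s\ge0$. Under a change of sign of these increments, $\xi$ is even and $y,z$ are odd. If $a\ne0$, then $E\xi(t)^2>0$ for $t>0$.

*Proof.* The system is a linear Volterra system with bounded deterministic kernels, so Picard iteration gives existence and uniqueness. The iterates started from zero have the stated measurability and parities. The second moment $M(t)$ of the solution satisfies $M(t)\le C\int_0^tM+Ca^2t^{13}$, and Gronwall's inequality gives the bound.

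If $E\xi(t)^2=0$, the Itô isometry gives $\beta=0$ on $[0,t]$. Then $\xi$, $y$ and $z$ vanish there in turn. The equation for $z$ forces $a=0$. ∎

**Lemma 3.** For every $t_0<0$ and $x_0\in\mathbb R^{20}$, some admissible control achieves $\xi(0)=y(0)=z(0)=0$ and satisfies (12) on $(0,1]$.

*Proof.* See Appendix A. ∎

### C. Failure of the terminal change

**Theorem 1.** The example (7)–(10) has the following properties.

1. It is solvable at $t_0$ if and only if $t_0<0$. In that case its optimal cost is $\nu(0)a^2$.
2. Let $t_0<0$, and let $x_0$ have $a\neq0$. Every successful change $\Lambda$ for $x_0$ satisfies
$$e_\beta'\Lambda(dt)e_\beta=-5t\rho(t)\,dt\qquad\text{on }(0,1).\tag{14}$$

In particular, for $t_0<0$ the problem is solvable and irregular, and no matrix $P_1(T)$ satisfies the condition of [1]. When $a\ne0$, no change concentrated on a Lebesgue null set of times is successful, even if it is allowed to depend on $x_0$.

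*Proof.* There are three steps.

*Step 1: the optimal trajectories.* Let $t_0<0$. Formula (11) at $t=0$ gives
$$J=\nu(0)a^2+\rho(0)E[y(0)^2+z(0)^2]+E\int_0^1\rho\,[(Z+5\xi)^2+5t(\beta+y+z)^2]\,dt.$$
By Lemma 3 the lower bound $\nu(0)a^2$ is attained. Hence a trajectory is optimal exactly when $y(0)=z(0)=0$ and (12) holds on $(0,1]$. Since $\alpha$ and $\xi$ are continuous, (12) also gives $\xi(0)=0$. Every optimal trajectory therefore satisfies (13).

Now let $0\le t_0<1$ and $x_0=e_\beta$. Driving $\beta$ linearly to zero in time $\delta$ gives a cost that tends to zero with $\delta$. By (11), zero cost would require $\beta+y+z=0$ on $(t_0,1)$. This is impossible, because that process is continuous and starts at $1$. Part 1 follows.

*Step 2: a successful change determines one entry of $\bar P$.* Let $\Lambda$ be successful for $x_0$, with trajectory $x$. By right continuity, $\bar P(t)B=0$ for all $t<1$. Let $\tilde x$ be any admissible trajectory on $[t,1]$. Apply Itô's formula to $x'\bar P\tilde x$, using (6) and $\Lambda(ds)x(s)=0$. This gives
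$$Ex'(1)H\tilde x(1)=Ex'(t)\bar P(t)\tilde x(t).\tag{15}$$
Taking $t=t_0$ shows that $Ex'(1)H[\tilde x(1)-x(1)]=0$ for all trajectories $\tilde x$ from $x_0$. Since $H\ge0$, the trajectory $x$ is optimal.

Fix $t\in(0,1)$. Both squares in (11) vanish along $x$, so polarization shows that (15) also holds with $K$ in place of $\bar P$. Choosing $\tilde x(t)=\xi(t)e_\xi$, we obtain
$$E[\xi(t)x(t)]'\,[\bar P(t)-K(t)]\,e_\xi=0.\tag{16}$$

We compute $E[\xi(t)x(t)]$ by parity. By Step 1 and Lemma 2, $\xi(t)$ is even and independent of $\mathcal F_0$, and by (13) it has mean zero. The triangular system (8) has the odd input $\beta$ in its drift and the even inputs $\xi,\alpha,a$ in its diffusion. Each $y_j(t)$ and $z_j(t)$ is therefore the sum of an $\mathcal F_0$-measurable variable and an odd functional of the increments. Thus $\xi(t)$ is orthogonal to all of them, and also to $a$. Consequently
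$$E[\xi(t)x(t)]\in E[\xi(t)^2]\,e_\xi+\operatorname{Range}B.$$
Both $\bar P(t)$ and $K(t)$ annihilate $\operatorname{Range}B$, and $E\xi(t)^2>0$. So (16) yields
$$e_\xi'\bar P(t)e_\xi=e_\xi'K(t)e_\xi=5t\rho(t).\tag{17}$$

*Step 3: the density.* The state $\beta_0$ occurs in only one diffusion coefficient, that of $\xi$. Hence $\bar Ae_\beta=e_\xi$. Also $\bar P(t)e_\beta=0$ for $t<1$. Taking the $(\beta_0,\beta_0)$ entry of (6) at two times $0<t_1<t_2<1$ and subtracting gives
$$0=e_\beta'\Lambda((t_1,t_2])e_\beta+\int_{t_1}^{t_2}e_\xi'\bar P(s)e_\xi\,ds.$$
Together with (17), this is (14). Finally, the original cost is irregular, since otherwise $\Lambda=0$ would be successful. ∎

A change of the running cost does solve the example.

**Corollary 1.** For $t_0<0$, the following change is successful for every $x_0$:
$$x'\Lambda(dt)x=-\rho(0)(y^2+z^2)\,\delta_0(dt)-\rho\,[(Z+5\xi)^2+5t(\beta+y+z)^2]\,1_{(0,1)}(t)\,dt.$$

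*Proof.* By the computation in Lemma 1, the solution of (6) is $K$ on $[0,1]$ and the form $\nu(0)a^2$ on $[t_0,0)$. Both annihilate $\operatorname{Range}B$. The trajectory of Lemma 3 satisfies the constraint. ∎

**Remark 2.** In [1] the irregular controller has two tasks: it minimizes a regular cost and meets a terminal constraint. In this example the second task is necessarily a constraint along the path.

## III. Jumps of the Optimal Cost

If a single terminal change gave the optimal cost for all initial times, $\Pi$ would be continuous on $t<T$. We now examine how far this continuity can fail. Solvability is not assumed in this section.

### A. Preliminaries on the value matrix

We use the following special case of [11, Theorem 2.3 and Lemma 3.1]. From now on $\Upsilon$ and $\Gamma$ are evaluated at $P=\Pi(t)$.

**Lemma 4 ([11]).** Consider (1), (2) with $Q,R,H\ge0$, on any bounded time interval. The matrix $\Pi$ is bounded and right-continuous, and it has left limits $\Pi(t-)\le\Pi(t)$. Condition (4) holds almost everywhere, and $\operatorname{tr}(\Gamma'\Upsilon^\dagger\Gamma)$ is integrable. For $t\le t_*\le T$, the matrix $\Pi(t)$ is also the value matrix of the problem with terminal time $t_*$ and terminal weight $\Pi(t_*)$.

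### B. The least dimension for a jump

**Theorem 2.** Consider (1), (2) with constant data, scalar noise and $Q,R,H\ge0$.

1. If $n\le2$, then $\Pi$ is continuous on $(-\infty,T)$, for any number of controls.
2. Let $n=3$, $T=1$, $J=E[x_1(1)^2+(x_2(1)+x_3(1))^2]$, and
$$dx_1=u_1\,dt+u_2\,dw,\qquad dx_2=u_2\,dt+u_1\,dw,\qquad dx_3=-x_2\,dt-x_1\,dw.$$
Then $\Pi(t)=0$ for $t<0$, whereas $\Pi_{33}(t)\ge e^{-1/2}$ for $0\le t\le1$.

*Proof.* Part 1 is proved in Appendix B. For part 2, put $y=x_3+tx_2$ and $Z=tu_1-x_1$. Then $dy=tu_2\,dt+Z\,dw$. The process $e^{(t^2-1)/2}(tx_1^2+y^2)$ has expectation $J$ at time $1$, and its drift is
$$e^{(t^2-1)/2}\big[(Z+x_1)^2+(2+t^2)x_1^2+t(u_2+y)^2\big].$$
The drift is nonnegative for $t\ge0$, which gives the lower bound.

For $t_0<0$, choose a bounded deterministic $u_2$ supported in $[t_0,t_0/2]$ with $y(t_0)+\int tu_2\,dt=0$. On $[t_0,0]$ put
$$u_1(t)=\frac{x_1(t_0)}{t_0}+\int_{t_0}^t\frac{u_2(s)}s\,dw(s).$$
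This control is admissible and gives $x_1=tu_1$. Hence $Z=0$ and $x_1(0)=y(0)=0$. Taking $u=0$ afterwards gives $J=0$. ∎

### C. Accumulation of jumps

We use the observation of [7] that noise produces a running cost. It allows the value matrix of one problem to serve as the running weight of another. Take $T=0$ and work on $[-7,0]$.

A *weight* is a bounded Borel family $W(t;\cdot)$ of nonnegative quadratic forms. Call it *realizable* if there are a linear Itô system with state $X$, control $v$, further input $\ell$ and constant integer coefficients, and an integer matrix $H\ge0$, such that
$$\inf_vEX'(0)HX(0)=E\int_t^0W(s;\ell(s))\,ds\qquad\text{when }X(t)=0.$$
This is required for every $t\in[-7,0]$ and every adapted square-integrable $\ell$.

For a weight in the variables $(\xi,u)\in\mathbb R^d\times\mathbb R^d$, define the deterministic value matrix $\Pi_W$ by
$$\xi_0'\Pi_W(t)\xi_0=\inf\Big\{\int_t^0W(s;\xi,\dot\xi)\,ds:\ \xi(t)=\xi_0,\ \dot\xi\in L^2\Big\}.$$

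**Lemma 5.** Realizability is preserved by sums, by constant integer linear substitutions, and by minimization over some of the variables. If $W$ is realizable, so is $\Pi_W$. In that case $\Pi_W$ is also a diagonal block of the value matrix of a problem of class (5) with constant integer data.

*Proof.* See Appendix C. ∎

Let $U\subseteq(-7,0)$ be open. A *factor* is a bounded positive function on $U$ that is locally bounded away from zero. Let $\mathcal A(U)$ consist of the continuous functions $f$ on $U$ for which some realizable weight equals $\gamma(t)(r-f(t)\ell)^2$ on $U$, with a factor $\gamma$. Nothing is required of this weight outside $U$.

**Lemma 6.** The set $\mathcal A(U)$ is a ring that contains $1$, $\cos t$ and $\sin t$. It contains the reciprocals of its nowhere vanishing elements. For $f_1,\dots,f_d\in\mathcal A(U)$, some realizable weight equals $\gamma(\sum f_i\ell_i)^2$ on $U$, with a factor $\gamma$.

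*Proof.* The weight $\ell^2$ is realized by $dX=\ell\,dw$, so $1\in\mathcal A(U)$. Next take
$$dX_1=r\,dw,\qquad dX_2=X_3\,dt+\ell\,dw,\qquad dX_3=-X_2\,dt.$$
Then $X_2(0)=\int\ell\cos s\,dw$ and $X_3(0)=\int\ell\sin s\,dw$. The terminal costs $(X_1-X_2)^2$ and $(X_1-X_3)^2$ give $\cos t$ and $\sin t$.

The rest follows from Lemma 5 and the parallel-sum identities (compare [13])
$$\min_{\sum r_i=r}\ \sum_i\gamma_i(r_i-f_i\ell_i)^2=\frac{(r-\sum f_i\ell_i)^2}{\sum\gamma_i^{-1}},$$
$$\min_{r_1}\big[\gamma_1(r_1-f_1\ell)^2+\gamma_2(r-f_2r_1)^2\big]=\frac{(r-f_1f_2\ell)^2}{f_2^2\gamma_1^{-1}+\gamma_2^{-1}}.$$
The first gives sums and, with $r=0$, the last assertion. The second gives products. Replacing $\ell$ by $-\ell$ gives negatives, and exchanging $r$ with $\ell$ gives reciprocals. ∎

Define $U_0=(-7,0)$, $\theta_0(t)=t$, and
$$U_{j+1}=\{t\in U_j:\theta_j(t)\in(0,\pi/2)+2\pi\mathbb Z\},\qquad\theta_{j+1}=-\cot\theta_j.$$
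Then $\dot\theta_j>0$. For $j\ge1$, the function $\theta_j$ increases from $-\infty$ to $0$ on each component of $U_j$.

Let $D_j=\{t\in U_j:\theta_j(t)\in2\pi\mathbb Z\}$. For $t_a\in D_j$, let $t_b$ and $t_c$ be the times in the same component at which $\theta_j$ has grown by $\pi/2$ and by $\pi$. They exist because $\theta_j(t_a)\le-2\pi$. The intervals $(t_a,t_b)$ are the components of $U_{j+1}$. In each of them, $D_{j+1}$ is a sequence decreasing to $t_a$. Since $D_0=\{-2\pi\}$, the set $-D_N$ has order type $\omega^N$.

**Lemma 7.** For every $j$, the functions $\dot\theta_j$, $\cos\theta_j$ and $\sin\theta_j$ belong to $\mathcal A(U_j)$.

*Proof.* The case $j=0$ is in Lemma 6. Suppose the claim holds for $\theta=\theta_j$, and write $\vartheta=-\cot\theta$ on each interval $(t_a,t_c)$. By Lemma 6, $\dot\vartheta=\dot\theta/\sin^2\theta$ belongs to $\mathcal A(U_{j+1})$.

For a state $(\xi,\zeta)\in\mathbb R\times\mathbb C$, put
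$$E_0=\frac d{dt}(\xi\cos\theta-\operatorname{Re}\zeta),\qquad E_1=\dot\zeta+i\dot\vartheta\zeta.$$
The three forms $E_0\sin\theta$, $\operatorname{Re}E_1\sin^2\theta$ and $\operatorname{Im}E_1\sin^2\theta$ are linear in the state and its derivative, with coefficients in $\mathcal A(U_j)$. Let $W$ be a realizable weight that equals, on $U_j$, the sum of their squares, each multiplied by a factor.

We compute $\Pi_W(t)$ for $t\in(t_a,t_b)$. Put
$$Y=\xi\cos\theta+\operatorname{Re}[(e^{i\vartheta}-1)\zeta].$$
Then $\dot Y=E_0+\operatorname{Re}(e^{i\vartheta}E_1)$. Every trajectory has $Y(t_b)=0$, because $\cos\theta$ and $\vartheta$ vanish at $t_b$. By the Cauchy–Schwarz inequality, the cost is at least $cY(t)^2$, with $c$ locally uniform in $t$.

Conversely, suppose that $Y(t)=0$. Put $\zeta_*=e^{i\vartheta(t)}\zeta(t)$ and follow
$$\zeta(s)=e^{-i\vartheta(s)}\zeta_*,\qquad \xi(s)=\frac{\operatorname{Re}[(e^{-i\vartheta(s)}-1)\zeta_*]}{\cos\theta(s)}.$$
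This path starts at the given state and has $E_1=0$ and $Y=0$, hence also $E_0=0$. It is smooth across $t_b$, since $\vartheta=-\cos\theta/\sin\theta$, and it is bounded on $[t,t_c)$.

Leave this path at time $t_c-\delta$, move linearly to the origin by time $t_c$, and stay there. On the linear piece the derivative is $O(1/\delta)$, and its coefficients in the three forms are $O(\delta)$. The total cost is therefore $O(\delta)$.

Thus $\Pi_W(t)$ vanishes on the hyperplane $Y=0$. It follows that $\Pi_W=\gamma Y^2$ on $U_{j+1}$, with a factor $\gamma$. This weight is realizable by Lemma 5. Substituting $(\xi,\zeta)=(r,-\ell)$ and $(r,i\ell)$ shows that
$$\frac{\cos\vartheta-1}{\cos\theta},\ \ \frac{\sin\vartheta}{\cos\theta}\ \in\ \mathcal A(U_{j+1}).$$
Lemma 6 completes the induction. ∎

**Theorem 3.** For every $N\ge1$ there are a problem of class (5), with constant integer data and $H\ge0$, and an initial state with the following property. Its optimal cost $V(\tau)$, as a function of the horizon $\tau$, jumps at every point of a subset of $(0,7)$ of order type $\omega^N$. At each such point $V$ is positive, and it vanishes on an interval of slightly longer horizons.

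*Proof.* Write $\theta=\theta_N$. We construct three realizable weights and examine them near an arbitrary $t_a\in D_N$.

First, by Lemmas 6 and 7, some realizable weight equals $\gamma(\dot\xi\sin\theta-\dot\theta\xi)^2$ on $U_N$. Let $p(t)$ be its deterministic value matrix, which is a scalar. From a time just before $t_a$, a multiple of $\tan(\theta/2)$ reaches zero at $t_a$ at no cost. So $p=0$ just before $t_a$.

For $t\in(t_a,t_c)$, use the identity
$$\frac d{dt}\Big(\xi\cot\frac\theta2\Big)=\frac{\dot\xi\sin\theta-\dot\theta\xi}{1-\cos\theta}.$$
The function $\cot(\theta/2)$ vanishes at $t_c$. Hence, just after $t_a$, the Cauchy–Schwarz inequality gives
$$p(t)\ge c\,\cot^2\frac{\theta(t)}2\,\Big(\int_t^{t_c}\frac{ds}{(1-\cos\theta)^2}\Big)^{-1}\ge c\,(t-t_a).$$

Second, by Lemmas 5 and 7, there is a realizable weight $q(t)u^2$ with
$$q(t)u^2=\min_v\big[\gamma_1(u-v\sin\theta)^2+pv^2\big]\qquad\text{on }U_N,$$
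where $\gamma_1$ is a factor. Just before $t_a$ we have $q=0$. Just after $t_a$ we have $q=(\gamma_1^{-1}+p^{-1}\sin^2\theta)^{-1}\ge c$.

Third, let $W(t;z,u)=z^2+q(t)u^2$. From a time just before $t_a$, the state $z$ can be driven to zero arbitrarily fast while $q=0$. So $\Pi_W=0$ there. From $t_a$ itself, for a small fixed $\delta$, the cost is at least
$$\int_{t_a}^{t_a+\delta}(z^2+c\dot z^2)\,dt\ge c\,z(t_a)^2.$$
So $\Pi_W(t_a)>0$. By Lemma 5, $V(\tau)=\Pi_W(-\tau)$ is the optimal cost of a problem of the required class, and $-D_N$ is the required set. ∎

**Remark 3.** The optimal cost in Theorem 3 cannot be represented on $[-7,0]$ by finitely many continuous Riccati solutions, whatever changes are made where they meet.

## IV. Conclusions

For time-invariant deterministic problems with nonnegative weights, solvability on one horizon implies that one change of the terminal cost suffices. This implication is false once state-dependent noise is present. The sufficient condition of [1] is therefore not necessary at a fixed initial time, and allowing changes at countably many instants does not make it so.

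Noise also produces jumps of the optimal cost before the terminal time. They occur from dimension three onward, and in higher dimensions they can accumulate to any finite order. We do not know the least dimension in which the phenomenon of Theorem 1 occurs, or whether the set of jump horizons is always well ordered.

## Appendix

### A. Proof of Lemma 3

The drifts in (9) are free. It is enough to give continuous input states with the diffusion coefficients required by (9) and with square-integrable drifts. Fix $t_0<t_1<t_2<0$.

*On $[t_0,t_1]$.* Multiply the uncontrolled solution of (9) by $(t_1-t)/(t_1-t_0)$. This brings all input states to zero.

*On $[t_1,t_2]$.* Take $\alpha_0=-\xi(t_1)b(t)$, where $b$ is smooth, has compact support in $(t_1,t_2)$, and has integral one. Keep the other input states at zero. Then $\xi$ and all input states vanish at $t_2$.

*On $[t_2,0)$.* Let $\chi$ be smooth on $[0,1]$, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Define
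$$\varphi(t)=\chi(t/t_2)\Big[z(t_2)-y(t_2)+\tfrac52(t^2-t_2^2)y(t_2)\Big]+a\int_{t_2}^ts^6\chi(t/s)\,dw(s).$$
Since $\chi=1$ near $1$, we have $d\varphi=g\,dt+t^6a\,dw$, where $g$ is adapted and has smooth paths. For $t$ near $0$ the first term of $\varphi$ vanishes, and only $s\in[3t,t]$ contributes to the integral. The Itô isometry gives
$$\|\varphi(t)\|=O(|t|^{13/2}),\qquad\|g^{(j)}(t)\|=O(|t|^{11/2-j}).$$
Let $\psi(t)=t^2e^{-5t^2/4}$, so that $\dot\psi=k\psi/t$. Set
$$y=\frac g{5t},\qquad z=\varphi+y,\qquad\beta_0=\frac{\dot y}{5t},\qquad\xi(t)=\psi(t)\int_{t_2}^t\frac{\beta_0}\psi\,dw,$$
$$\alpha_0=\frac{k\xi}t,\qquad\alpha_1=\frac{k\beta_0}t,$$
and keep the other five input states at zero.

Near $t_2$ we have $g=5t\,y(t_2)$, so these processes have the correct values at $t_2$. They satisfy (7) with $Z=0$. The diffusion coefficient of $\alpha_0$ is $\alpha_1$, and those of the other input states are zero, as (9) requires.

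As $t\uparrow0$,
$$\|y\|+\|z\|=O(|t|^{9/2}),\quad\|\beta_0\|=O(|t|^{5/2}),\quad\|\dot\beta_0\|=O(|t|^{3/2}),\quad\|\xi\|=O(t^2).$$
The drift of $\alpha_0$ is $O(t^{-2})\xi$, and that of $\alpha_1$ is $O(t^{-2})\beta_0+O(t^{-1})\dot\beta_0$. All drifts are therefore bounded in mean square. Moreover $\xi,y,z$ and the input states vanish at time $0$.

*On $(0,1]$.* Take the solution of (13) and set
$$\beta_0=-y-z,\qquad\beta_1=5\xi-t^6a,\qquad\beta_2=5\beta_0,\qquad\beta_3=5\beta_1,$$
$$\alpha_0=-\kappa\xi,\qquad\alpha_{j+1}=-\kappa\beta_j\quad(j=0,1,2).$$
Then $Z=-5\xi$, and (7) holds. The diffusion coefficients of $\xi,\beta_0,\beta_1$ are $\beta_0,\beta_1,5\beta_0$, respectively. Hence those of $\alpha_j$ and $\beta_j$ are $\alpha_{j+1}$ and $\beta_{j+1}$ for $j\le2$. Those of $\alpha_3$ and $\beta_3$ are $5\alpha_2$ and $5\beta_2$. So (9) holds.

By Lemma 2, the input states have norm $O(t^5)$ and their drifts have norm $O(t^4)$. The pieces thus join at time $0$, and the control is admissible. ∎

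### B. Proof of Theorem 2, part 1

Discard the control directions in $\ker R\cap\ker B\cap\ker\bar B$, which have no effect, and put $\mathcal N=\ker R$. Fix $t_*<T$ and write $\Pi_*=\Pi(t_*)$. By Lemma 4 we need only prove $\Pi(t_*-)\ge\Pi_*$, and we may assume $\Pi_*\ne0$. Each of the following conditions is sufficient.

(a) *$\Upsilon(t_*)>0$.* Equation (3) then has a solution to the left of $t_*$ with terminal value $\Pi_*$ and $\Upsilon>0$. Completion of squares identifies it with $\Pi$.

(b) *$\Pi(t)$ is a multiple of $\Pi_*$ just after $t_*$.* Choose continuity points $t_1\downarrow t_*$, and write $\Pi(t_1)=\lambda\Pi_*$ with $\lambda\to1$. Time invariance and comparison of the costs give
$$\Pi(t_*-\tau)\ge\min(1,\lambda^{-1})\,\Pi(t_1-\tau).$$
Let $\tau\downarrow0$ and then $t_1\downarrow t_*$.

(c) *$B=v\bar B$ on $\mathcal N$ for a scalar $v$.* With $S=\bar Ax+\bar Bu$, the drift of $x$ is
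$$(A-v\bar A)x+vS+(B-v\bar B)u,$$
and $|(B-v\bar B)u|^2\le Cu'Ru$. Put $M(t)=\Pi_*^{1/2}e^{(A-v\bar A)(t_*-t)}$. By Young's inequality, the drift of $|Mx|^2$ is at least $-C|Mx|^2-u'Ru$ near $t_*$. Hence $\Pi(t)\ge e^{-C(t_*-t)}M'(t)M(t)$ just before $t_*$, and the right side tends to $\Pi_*$.

If $n=1$, then (b) holds. Let $n=2$. Suppose some nonzero $u_0\in\mathcal N$ has $\bar Bu_0=0$. Then $Bu_0\ne0$, and (4) with right continuity gives $\Pi(t)Bu_0=0$ for all $t<T$. So (b) holds.

We may therefore assume that $\bar B$ is injective on $\mathcal N$, and that (a) and (c) fail. Two cases remain.

*Case $\dim\mathcal N=2$.* Here $B=G\bar B$ on $\mathcal N$ for a nonscalar $2\times2$ matrix $G$. Since (a) fails, $\Pi_*$ has rank one. The argument of (c), with $G$ in place of $v$, shows that the drift of $|x|^2$ is at least $-C|x|^2-u'Ru$. Positive definiteness of $\Pi$ at a later time would therefore imply $\Pi_*>0$.

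Thus, just after $t_*$, we have $\Pi(t)=h'h$ for a nonzero row $h=h(t)$. Condition (4) implies that $hBu=0$ whenever $u\in\mathcal N$ and $h\bar Bu=0$. Since $\bar B\mathcal N=\mathbb R^2$, the row $h$ is a left eigenvector of $G$ for almost every such $t$. There are at most two eigendirections, so right continuity gives (b).

*Case $\dim\mathcal N=1$.* Let $u_0$ span $\mathcal N$, and put $b=Bu_0$, $d=\bar Bu_0$ and $f(t)=d'\Pi(t)d$. Then $\Upsilon>0$ exactly when $f>0$. Since (c) fails, $b$ and $d$ are independent. Since (a) fails, $\Pi_*d=0$, and hence $\Pi_*b\ne0$. We show that this is impossible.

The function $f$ is continuous. At points where $f>0$ this follows from (a), and at its zeros it follows from $0\le f(t-)\le f(t)$. By (a), $\Pi$ solves (3) on the open set where $f>0$.

Write $u=su_0+u_1$ with $u_1\perp\mathcal N$. The quantities $|u_1|$ and $|\Pi^{1/2}\bar Bu|$ are at most $C(u'\Upsilon u)^{1/2}$, and hence so is $|s|\sqrt f$. It follows that
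$$|u'\Gamma d|\le|(Bu)'\Pi d|+|(\bar Bu)'\Pi\bar Ad|\le C(u'\Upsilon u)^{1/2}.$$
Thus $d'\Gamma'\Upsilon^{-1}\Gamma d\le C$ where $f>0$, and (3) gives $|\dot f|\le C$ there. Since $f(t_*)=0$, we obtain $f(t)\le C(t-t_*)$ for $t>t_*$.

On the other hand, $\Gamma'u_0=\Pi b+\bar A'\Pi d$ tends to $\Pi_*b\ne0$ as $t\downarrow t_*$. By (4) and the Cauchy–Schwarz inequality,
$$|\Gamma'u_0|^2\le f\,\operatorname{tr}(\Gamma'\Upsilon^\dagger\Gamma)\qquad\text{almost everywhere}.$$
The trace is therefore at least $c/(t-t_*)$ almost everywhere just after $t_*$. This contradicts its integrability in Lemma 4. ∎

### C. Proof of Lemma 5

For a sum, run the two systems side by side. For a substitution, change the input matrices.

To minimize $W(t;\ell,v)$ over $v$, treat $v$ as an additional control. The pointwise minimum is a lower bound for the cost. The minimizer of $W+\varepsilon|v|^2$ is a bounded linear function of $\ell$, so it is admissible. Letting $\varepsilon\downarrow0$ and using dominated convergence shows that the lower bound is the infimum.

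For $\Pi_W$, add a state $\xi$ with $d\xi=u\,dt+\ell\,dw$, and feed $(\xi,u)$ into the system that realizes $W$. Start that system at zero, and start $\xi$ at $\xi_0$. The optimal cost of the combined system is
$$\inf_uE\int_t^0W(s;\xi,u)\,ds.$$
After $\varepsilon|u|^2$ is added to $W$, the deterministic problem is a standard one. Its Riccati solution $\Pi_\varepsilon$ is absolutely continuous, its feedback gain is bounded, and $\Pi_\varepsilon\downarrow\Pi_W$ as $\varepsilon\downarrow0$. By Itô's formula and completion of squares, the perturbed stochastic problem has optimal cost
$$\xi_0'\Pi_\varepsilon(t)\xi_0+E\int_t^0\ell'\Pi_\varepsilon\ell\,ds.$$
The infima over $u$ and $\varepsilon$ commute, so the same formula holds for $\varepsilon=0$ with $\Pi_W$ in place of $\Pi_\varepsilon$.

Taking $\xi_0=0$ shows that $\Pi_W$ is realizable. Taking $\ell=0$ shows that it is a diagonal block of the value matrix of a problem with $Q=R=0$.

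Finally, replace each control by the state of an integrator that starts at zero. The outputs of these integrators are dense among the adapted square-integrable processes, and the cost is continuous in the control. The optimal cost is therefore unchanged, and now $\bar B=0$. ∎
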